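\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{o_{\Pp}}
\newcommand{\Op}{O_{\Pp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{^{\mathsf T}}

\begin{document}

\title{Inference on treatment-effect heterogeneity across sites: a short proof through linear estimating equations.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In experiments with many small sites, the distribution of site effects can be studied with moment estimators corrected for estimation noise. De Chaisemartin and Deeb prove that such estimators of a variance, a regression slope, a centered third moment, and two measures of the dispersion of local average treatment effects are asymptotically normal, using a separate expansion for each. I show that each estimator is exactly a component of the solution of a small linear system whose coefficients are sample means. Their four theorems then follow from one elementary lemma, without Taylor expansions, the delta method, or preliminary rates for estimated means and weights. No assumption is strengthened. The same lemma shows that all five standard errors are consistent. Three of these consistency results had not been proved, and the one for the slope had required an additional fourth-moment condition.
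\end{abstract}

\bigskip
\noindent``Qu'on ne dise pas que je n'ai rien dit de nouveau: la disposition des mati\`eres est nouvelle.''\\
\textit{``Let no one say that I have said nothing new: the arrangement of the material is new.''}\\
---Blaise Pascal, \textit{Pens\'ees}

\section{Introduction}

When a randomized controlled trial (RCT) has few units in each site, much of the dispersion of the estimated site effects is noise. \citet{dcd}, hereafter dCD, remove that noise from cross-site moments. Their main inference result is that the corrected estimators of the variance of site effects, of regression slopes, and of the centered third moment are asymptotically linear and normal as the number of sites grows. They state it as their Theorems~1, 2, and~3. Their Theorem~4 is its counterpart for local average treatment effects (LATEs).\footnote{Numbers refer to the October 2026 version of dCD.} This paper gives one short proof of all four.

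The estimators are nonlinear in sample means. dCD therefore expand each of them and bound the remainders due to the estimated centering constants and to the normalized weights. For the standard errors of the variance and of the slope, they carry out two further expansions, of the estimated influence functions, and bound those term by term.

These steps can be avoided, because the estimators solve \emph{linear} equations. Let $y$ be unbiased for a site's effect and let $P_2$ be unbiased for its square. The mean and variance of the effects are the solution $(t_1,t_2)$ of
\[
 \E[y-t_1]=0,\qquad \E[P_2-t_1y-t_2]=0.
\]
Writing $t_1y$ where one would expect $t_1^2$ makes the system linear, and the solution of its sample analogue is exactly the corrected estimator. Similar systems exist for the four other targets. All five estimators thus have the form of a just-identified instrumental-variables estimator, whose error is exactly an inverse matrix times a sample mean. What remains is to read off the last rows of the inverse of five small matrices.

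The argument also gives more than the original. It shows that the standard error of the slope is consistent without dCD's Assumption~10, which requires fourth moments of the regressors and second moments of their variance estimators. It also proves consistency of the standard error for the third moment, which dCD assert without proof, and of the two LATE standard errors, which they propose without a consistency result. The only limit theorems used are the i.i.d.\ weak law of large numbers and central limit theorem, together with Slutsky's and the continuous mapping theorems. No result of dCD is used.

\subsection*{Related literature and paper outline}

The framework, estimators, and influence functions below are due to dCD, as are the statements of Lemma~\ref{lem:corrected} and Proposition~\ref{prop:rct}, which I prove again for completeness. I know of no other proof of their theorems. The corrected regression estimator and its linear normal equations go back to the measurement-error literature \citep[Section~3.1]{fuller}, and the within-site corrections are multiples of the $k$-statistics of \citet{fisher}. In a related design, \citet{hoshino} obtains a normal limit for corrected variance components, with convergence of the estimated influence functions as a condition for consistent covariance estimation.

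The tools are classical. Stacking estimating equations to handle first-step estimates follows \citet{newey}. The system displayed above is the start of the recursion between moments and cumulants \citep[see, e.g.,][]{smith}. Lemma~\ref{lem:linear} is the usual theory of linear estimators with the sandwich variance of \citet{white}. That the sandwich needs no fourth moments of the regressors is known for least squares \citep[see, e.g.,][]{canay}, and I borrow that idea. What this paper adds is the exact reduction of dCD's estimators to the linear case, through systems that need no more moments than dCD assume.

Section~\ref{sec:framework} sets out the framework and the main theorem. Section~\ref{sec:rct} turns to multi-site RCTs and LATEs. Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{General framework and estimators}\label{sec:framework}

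\subsection{Setup and target parameters}

A site $S$ has unobserved means $\mu_X(S)\in\R^K$ and $\mu_Y(S)\in\R$, and an observed weight $W(S)>0$ with $\E[W(S)]<\infty$. Put $w=W(S)/\E[W(S)]$ and $\E_w[R]=\E[wR]$, and let $\Var_w$ and $\Cov_w$ be the associated variance and covariance. Write $m_X=\E_w[\mu_X(S)]$, $m_Y=\E_w[\mu_Y(S)]$, and $M=\Var_w(\mu_X(S))$. The targets are
\[
 \sigma^2=\Var_w(\mu_Y(S)),\qquad
 \beta=M^{-1}\Cov_w(\mu_X(S),\mu_Y(S)),\qquad
 \kappa=\E_w[\{\mu_Y(S)-m_Y\}^3].
\]
Each site supplies estimates $x$ and $y$ of $\mu_X(S)$ and $\mu_Y(S)$, and estimates of the moments of their errors. The site index $i\in\{1,\ldots,n\}$ is shown only when needed.

\begin{assumption}[Unbiased site-level estimates]\label{ass:sampling}
The vectors $(S,x,y,\widehat V_X,\widehat V_Y,\widehat C_{XY},\widehat C_{YV},\widehat K_Y)$ are i.i.d.\ across sites. Almost surely, the conditional moments below are finite and
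\begin{align*}
 \E[x\mid S]&=\mu_X(S), & \E[y\mid S]&=\mu_Y(S),\\
 \E[\widehat V_X\mid S]&=\Var(x\mid S), & \E[\widehat V_Y\mid S]&=\Var(y\mid S),\\
 \E[\widehat C_{XY}\mid S]&=\Cov(x,y\mid S), & \E[\widehat C_{YV}\mid S]&=\Cov(y,\widehat V_Y\mid S),\\
 \E[\widehat K_Y\mid S]&=\E[\{y-\mu_Y(S)\}^3\mid S].
\end{align*}
\end{assumption}

For $s\in\R^K$ and $t\in\R$, define the corrected products
\begin{align*}
 P_{XX}(s)&=(x-s)(x-s)\trans-\widehat V_X,
 &P_2(t)&=(y-t)^2-\widehat V_Y,\\
 P_{XY}(s,t)&=(x-s)(y-t)-\widehat C_{XY},
 &P_3(t)&=(y-t)^3-3(y-t)\widehat V_Y+3\widehat C_{YV}-\widehat K_Y.
\end{align*}
When the arguments are omitted, they are equal to zero.

\begin{lemma}\label{lem:corrected}
Under Assumption~\ref{ass:sampling}, $\E[P_k(t)\mid S]=\{\mu_Y(S)-t\}^k$ for $k\in\{2,3\}$, and
\[
 \E[P_{XX}(s)\mid S]=\{\mu_X(S)-s\}\{\mu_X(S)-s\}\trans,\qquad
 \E[P_{XY}(s,t)\mid S]=\{\mu_X(S)-s\}\{\mu_Y(S)-t\}.
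\]
\end{lemma}
As $w$ is a function of $S$, it follows that $m_X=\E_w[x]$, $m_Y=\E_w[y]$, and
\begin{equation}\label{eq:targets}
\begin{aligned}
 \sigma^2&=\E_w[P_2(m_Y)], &\qquad \kappa&=\E_w[P_3(m_Y)],\\
 M&=\E_w[P_{XX}(m_X)], & \beta&=M^{-1}\E_w[P_{XY}(m_X,m_Y)],
\end{aligned}
\end{equation}
whenever these expectations exist.

\subsection{Estimators}

Let $\overline w=n^{-1}\sum_iw_i$, $\widehat w_i=w_i/\overline w$, and $\Eh_w[R]=n^{-1}\sum_i\widehat w_iR_i$. The weights $\widehat w_i$ are observed, since $\E[W(S)]$ cancels. The estimators are the sample analogues of \eqref{eq:targets}: $\widehat m_X=\Eh_w[x]$, $\widehat m_Y=\Eh_w[y]$, and
\begin{equation}\label{eq:estimators}
\begin{aligned}
 \widehat\sigma^2&=\Eh_w[P_2(\widehat m_Y)], &\qquad \widehat\kappa&=\Eh_w[P_3(\widehat m_Y)],\\
 \widehat M&=\Eh_w[P_{XX}(\widehat m_X)], & \widehat\beta&=\widehat M^{-1}\Eh_w[P_{XY}(\widehat m_X,\widehat m_Y)].
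\end{aligned}
\end{equation}
Here and below, a statistic may be given any value when an inverse that it involves does not exist.

\subsection{Influence functions and inference}

Let
\begin{align*}
 \psi_{\sigma^2}&=w\{P_2(m_Y)-\sigma^2\},\\
 \psi_\beta&=wM^{-1}\{P_{XY}(m_X,m_Y)-P_{XX}(m_X)\beta\},\\
 \psi_\kappa&=w\{P_3(m_Y)-\kappa-3\sigma^2(y-m_Y)\}.
\end{align*}
For any such function $\psi$, let $\widehat\psi$ be obtained by replacing $w$ by $\widehat w$ and each parameter by its estimator. A moment condition on an expression is understood to require that the parameters in it be finite. I say that $(\widehat\theta,\psi,\widehat\psi)$ \emph{yields valid inference on} $\theta$ if $\E[\psi]=0$, $\E[\norm{\psi}^2]<\infty$, and
\begin{gather}
 \sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+\op(1)
 \overset{d}{\longrightarrow}N(0,\E[\psi\psi\trans]),\label{eq:normal}\\
 \frac1n\sum_{i=1}^n\widehat\psi_i\widehat\psi_i\trans
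 \overset{\Pp}{\longrightarrow}\E[\psi\psi\trans].\label{eq:variance}
\end{gather}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sampling} hold, with $\E[w^2(1+y^2)]<\infty$.
\begin{enumerate}
 \item If $\E[\psi_{\sigma^2}^2]<\infty$, then $(\widehat\sigma^2,\psi_{\sigma^2},\widehat\psi_{\sigma^2})$ yields valid inference on $\sigma^2$.
 \item If $\E[(w+w^2)\norm{x}^2]<\infty$, $\E[w\norm{\widehat V_X}]<\infty$, $M$ is positive definite, and $\E[\norm{\psi_\beta}^2]<\infty$, then $\Pp(\det\widehat M\neq0)\to1$ and $(\widehat\beta,\psi_\beta,\widehat\psi_\beta)$ yields valid inference on $\beta$.
 \item If $\E[w|P_2|]<\infty$ and $\E[\psi_\kappa^2]<\infty$, then $(\widehat\kappa,\psi_\kappa,\widehat\psi_\kappa)$ yields valid inference on $\kappa$.
\end{enumerate}
\end{theorem}

The moment conditions of the three points are dCD's Assumptions~7, 8, and~9, and the conclusions contain those of their Theorems~1, 2, and~3. Each point is a special case of the next lemma.

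\begin{lemma}[Linear estimating equations]\label{lem:linear}
Let $(S,a,B)$ be i.i.d.\ across sites, with $a\in\R^p$ and $B\in\R^{p\times p}$, and let $e(t)=a-Bt$. Suppose that $wB$ is integrable, that $J=\E_w[B]$ is nonsingular, and that $we(\theta)$ is square-integrable with mean zero. Then, with probability tending to one, $\widehat J=\Eh_w[B]$ is nonsingular, so that $\Eh_w[e(t)]=0$ has a unique root $\widehat\theta$. Moreover, $(\widehat\theta,\phi,\widehat\phi)$ yields valid inference on $\theta$, where
\[
 \phi=wJ^{-1}e(\theta),\qquad \widehat\phi=\widehat w\widehat J^{-1}e(\widehat\theta).
\]
\end{lemma}

The unknowns will be $(m_Y,\sigma^2)$ for Point~1, the intercept and slope for Point~2, and $(m_Y,m_Y^2,\kappa)$ for Point~3. In the last case, the more obvious choice $(m_Y,\sigma^2,\kappa)$ would require $wP_2$ to be square-integrable. With $m_Y^2$ as the auxiliary unknown, $P_2$ enters only through $B$, and integrability is enough.

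\begin{remark}[Heavy-tailed regressors]
Let $w=1$, $x=\mu_X(S)=\mu_Y(S)=S$, and $y=S+\xi$, with $\xi\sim N(0,1)$ independent of $S$. Set $\widehat V_Y=1$ and the other corrections to zero. If $S$ has a finite variance and an infinite fourth moment, Point~2 applies, since $\psi_\beta=(S-m_X)\xi/M$. However, dCD's Assumption~10 fails. So does a direct application of the delta method to the corrected moments, because $P_{XX}$ has an infinite variance.
\end{remark}

\section{Application to multi-site RCTs}\label{sec:rct}

A site now contains $N_d\geq3$ units in each arm $d\in\{0,\ldots,\mathcal D\}$, where the $N_d$ are functions of $S$. Each unit has potential outcomes $(O(d))_{d=0}^{\mathcal D}$, with $O(d)\in\R^L$, and the one for its assigned arm is observed.

\begin{assumption}[Sampling and assignment]\label{ass:rct}
\leavevmode
\begin{enumerate}[label=(\roman*)]
 \item Sites, together with their units' potential outcomes, are i.i.d.
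 \item Given $S$, the units' vectors of potential outcomes are i.i.d., with finite third absolute moments.
 \item Given all sites and potential outcomes, assignments are independent across sites, and uniform in each site over the allocations with arm sizes $(N_d)_d$.
\end{enumerate}
\end{assumption}

These are dCD's Assumptions~2 and~3. Let $O_{d,j}$ be the observed outcome of the $j$th unit in arm $d$, let $\overline O_d$ be the arm's mean, and let $R_{d,j}=O_{d,j}-\overline O_d$. For fixed vectors $c=(c_d)_d$ and $c'=(c'_d)_d$, with $c_d,c_d'\in\R^L$, define
\begin{align*}
 \mu(c)&=\sum_dc_d\trans\E[O(d)\mid S],
 &\widehat C(c,c')&=\sum_{d}\sum_{j=1}^{N_d}\frac{(R_{d,j}\trans c_d)(R_{d,j}\trans c'_d)}{N_d(N_d-1)},\\
 \widehat\mu(c)&=\sum_dc_d\trans\overline O_d,
 &\widehat K(c)&=\sum_{d}\sum_{j=1}^{N_d}\frac{(R_{d,j}\trans c_d)^3}{N_d(N_d-1)(N_d-2)}.
\end{align*}

\begin{proposition}\label{prop:rct}
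Fix $c,c^1,\ldots,c^K$, and let $\mu_Y(S)=\mu(c)$ and $\mu_X(S)=(\mu(c^k))_k$. Assumption~\ref{ass:rct} implies Assumption~\ref{ass:sampling}, with $y=\widehat\mu(c)$, $x=(\widehat\mu(c^k))_k$, and
\[
 \widehat V_X=(\widehat C(c^k,c^{k'}))_{k,k'},\quad
 \widehat V_Y=\widehat C(c,c),\quad
 \widehat C_{XY}=(\widehat C(c^k,c))_k,\quad
 \widehat C_{YV}=\widehat K_Y=\widehat K(c).
\]
\end{proposition}
Theorem~\ref{thm:main} therefore covers sites' average treatment effects, their mean untreated outcomes, and any other linear combination of their mean potential outcomes.

\subsection{LATEs' heterogeneity: targets and estimators}

Consider two arms and two outcomes, the first being binary take-up. Let $\mu_X(S)$ be the site's first stage and $\mu_Y(S)$ its intention-to-treat effect on the second outcome. Then $x$ and $y$ are differences in means, and $|x|\leq1$. Assume that $\mu_X(S)>0$ almost surely. Under exclusion and monotonicity, $\mu_Y(S)/\mu_X(S)$ is the site's LATE \citep{imbens}; those two conditions matter here only for interpretation. Define
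\begin{gather*}
 m_2=\E_w[\mu_X(S)^2],\qquad r=\E_w[\mu_X(S)\mu_Y(S)],\qquad
 Q(l)=\E_w[\{\mu_Y(S)-l\mu_X(S)\}^2],\\
 l_1=m_Y/m_X,\qquad l_2=r/m_2,\qquad \delta=m_X-m_2,\qquad \gamma=(r-l_1m_2)/\delta.
\end{gather*}
The two targets are
\[
 \tau=\frac{Q(l_2)}{m_2},\qquad\text{and, if }\delta>0,\qquad
 \underline\tau=\frac{Q(l_1)+\gamma^2\delta}{m_X}.
\]
The first is the variance of LATEs under squared-first-stage weights, which dCD denote by $\sigma^2_{\mathrm{LATE},\mathrm{FS}^2}$. The second is their lower bound $\underline\sigma^2_{\mathrm{LATE}}$ for the complier-weighted variance.

Let $g(l)=P_2-2lP_{XY}+l^2P_{XX}$. By Lemma~\ref{lem:corrected}, $m_2=\E_w[P_{XX}]$, $r=\E_w[P_{XY}]$, and $Q(l)=\E_w[g(l)]$. Replacing $\E_w$ by $\Eh_w$ in these expressions, and $(m_X,m_Y)$ by $(\widehat m_X,\widehat m_Y)$, gives dCD's estimators $\widehat\tau$ and $\widehat{\underline\tau}$.

\subsection{LATEs' heterogeneity: inference}

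The influence functions are\footnote{These are dCD's, with terms collected. Write $\psi[R]=w(R-\E_w[R])$ and $\psi_L=w(y-l_1x)/m_X$. Their expressions are $(\psi[g(l_2)]-\tau\psi[P_{XX}])/m_2$ and
\[
 m_X^{-1}\big\{\psi[g(l_1)]-2\gamma\delta\psi_L
 +2\gamma(\psi[P_{XY}-l_1P_{XX}]-m_2\psi_L)-\gamma^2\psi[x-P_{XX}]-\underline\tau\psi[x]\big\}.
\]
The centering constants cancel by the definitions of $\tau$ and $\underline\tau$, and the coefficient on $\psi_L$ inside the braces is $-2\gamma m_X$. The same cancellations occur in the estimated versions.}
\begin{align*}
 \psi_\tau&=\frac{w}{m_2}\{g(l_2)-\tau P_{XX}\},\\
 \psi_{\underline\tau}&=\frac{w}{m_X}\{g(l_1)+2\gamma(P_{XY}-l_1P_{XX})-\gamma^2(x-P_{XX})-2\gamma(y-l_1x)-\underline\tau x\}.
\end{align*}

\begin{theorem}\label{thm:late}
In this setting, let Assumption~\ref{ass:rct} hold, and let $w(P_{XX}-m_2)$, $w(P_{XY}-r)$, and $w\{g(l_2)-Q(l_2)\}$ be square-integrable.
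\begin{enumerate}
 \item $(\widehat\tau,\psi_\tau,\widehat\psi_\tau)$ yields valid inference on $\tau$.
 \item If also $\delta>0$ and $\E[w^2(1+y^2)]<\infty$, then $(\widehat{\underline\tau},\psi_{\underline\tau},\widehat\psi_{\underline\tau})$ yields valid inference on $\underline\tau$.
\end{enumerate}
\end{theorem}
This is dCD's Theorem~4, under their Assumptions~11 and~12, with \eqref{eq:variance} as an additional conclusion. It is Lemma~\ref{lem:linear} with unknowns $(l_2,\tau)$ and $(l_1,\gamma,\underline\tau)$.

\section{Conclusion}\label{sec:conclusion}

Once one or two auxiliary unknowns are added, the five corrected estimators solve linear estimating equations. Their asymptotic normality and the consistency of their standard errors then have a common proof, which needs two moments of the equations' residuals and only one moment of their coefficients. In particular, dCD's standard errors are valid under the conditions that they impose for asymptotic normality alone.

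\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:corrected}}

The three second-order identities say that the conditional mean of a product is the product of the conditional means plus the conditional covariance. For $P_3$, let $u=\mu_Y(S)-t$ and $v=\Var(y\mid S)$. Then
\[
 \E[(y-t)^3-\widehat K_Y\mid S]=u^3+3uv,\qquad
 \E[(y-t)\widehat V_Y-\widehat C_{YV}\mid S]=uv.
\]
Subtract three times the second equality from the first. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

By the law of large numbers, $G:=n^{-1}\sum_iw_iB_i=\overline w\widehat J$ converges in probability to $J$. Hence $G$ and $\widehat J$ are nonsingular with probability tending to one, and $G^{-1}\overset{\Pp}{\to}J^{-1}$. On that event, let $\varepsilon_i=w_ie_i(\theta)$ and
\[
 \widehat\varepsilon_i=w_ie_i(\widehat\theta)=\varepsilon_i-w_iB_i(\widehat\theta-\theta).
\]
Since $\sum_i\widehat\varepsilon_i=0$, we have $\sqrt n(\widehat\theta-\theta)=G^{-1}n^{-1/2}\sum_i\varepsilon_i$. The central limit theorem and Slutsky's theorem give \eqref{eq:normal}.

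Next, let $z_i=w_i\norm{B_i}$. For every $T>0$,
\[
 \frac1{n^2}\sum_iz_i^2\leq\frac{T^2}n+\Big(\frac1n\sum_iz_i\mathbf 1\{z_i>T\}\Big)^2
 \overset{\Pp}{\longrightarrow}\big(\E[z\mathbf 1\{z>T\}]\big)^2,
\]
and the limit tends to zero as $T\to\infty$. Thus $n^{-2}\sum_iz_i^2=\op(1)$, and
\[
 \frac1n\sum_i\norm{\widehat\varepsilon_i-\varepsilon_i}^2
 \leq n\norm{\widehat\theta-\theta}^2\cdot\frac1{n^2}\sum_iz_i^2=\Op(1)\op(1).
\]
By Cauchy--Schwarz, $n^{-1}\sum_i\widehat\varepsilon_i\widehat\varepsilon_i\trans$ therefore has the same probability limit as $n^{-1}\sum_i\varepsilon_i\varepsilon_i\trans$, namely $\E[\varepsilon\varepsilon\trans]$. As $\widehat\phi_i=G^{-1}\widehat\varepsilon_i$ and $\phi_i=J^{-1}\varepsilon_i$, \eqref{eq:variance} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For each point, I give an affine function $e(t)$, show that the target and $\psi$ are the last components of $\theta$ and $\phi$, and check the moment conditions of Lemma~\ref{lem:linear}. The algebra uses only \eqref{eq:targets}, the linearity of $\E_w$, and $\E_w[1]=1$. Read with $\Eh_w$ and \eqref{eq:estimators}, the same lines show that the estimator and $\widehat\psi$ are the last components of $\widehat\theta$ and $\widehat\phi$.

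\paragraph{Point 1.} Take
\[
 e(t)=\begin{pmatrix}y-t_1\\P_2-t_1y-t_2\end{pmatrix},\qquad
 J=\begin{pmatrix}1&0\\m_Y&1\end{pmatrix}.
\]
The last row of $J^{-1}$ is $\lambda=(-m_Y,1)$. The first equation of $\E_w[e(t)]=0$ gives $t_1=m_Y$, and then
\[
 \lambda e(t)=P_2(m_Y)-t_2.
\]
Hence $\theta_2=\sigma^2$ and $\phi_2=\psi_{\sigma^2}$. The matrix $wB$ is integrable because $w$ and $wy$ are. Both components of $\phi=(w(y-m_Y),\psi_{\sigma^2})\trans$ are square-integrable, and so is $we(\theta)=J\phi$.

\paragraph{Point 2.} With $t_1\in\R$ and $t_2\in\R^K$, take
\[
 e(t)=\begin{pmatrix}y-t_1-x\trans t_2\\P_{XY}-xt_1-P_{XX}t_2\end{pmatrix},\qquad
 J=\begin{pmatrix}1&m_X\trans\\m_X&M+m_Xm_X\trans\end{pmatrix}.
\]
Since $(-m_X,I_K)J=(0,M)$, we have $\det J=\det M$, and the last $K$ rows of $J^{-1}$ are $\lambda=M^{-1}(-m_X,I_K)$. The first equation gives $t_1=m_Y-m_X\trans t_2$. Then $e_1(t)=y-m_Y-(x-m_X)\trans t_2$, and
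\[
 M\lambda e(t)=(x-m_X)e_1(t)-\widehat C_{XY}+\widehat V_Xt_2
 =P_{XY}(m_X,m_Y)-P_{XX}(m_X)t_2.
\]
Hence $\theta_2=\beta$ and $\phi_2=\psi_\beta$. The matrix $wB$ is integrable because $w$, $w\norm{x}^2$, and $w\widehat V_X$ are. The residual $we_1(\theta)$ is square-integrable because $w$, $wx$, and $wy$ are, and so is $we_2(\theta)=M\psi_\beta+m_Xwe_1(\theta)$.

\paragraph{Point 3.} Take
\[
 e(t)=\begin{pmatrix}y-t_1\\t_1y-t_2\\P_3-3t_1P_2+2t_2y-t_3\end{pmatrix},\qquad
 J=\begin{pmatrix}1&0&0\\-m_Y&1&0\\3(\sigma^2+m_Y^2)&-2m_Y&1\end{pmatrix}.
\]
The last row of $J^{-1}$ is $\lambda=(-3\sigma^2-m_Y^2,\,2m_Y,\,1)$. The first two equations give $t_1=m_Y$ and $t_2=m_Y^2$, and then
\[
 \lambda e(t)=\underbrace{P_3-3m_YP_2+3m_Y^2y-m_Y^3}_{P_3(m_Y)}-t_3-3\sigma^2(y-m_Y).
\]
Hence $\theta_3=\kappa$ and $\phi_3=\psi_\kappa$. For the moment conditions, note that subtracting a constant from $y$ and $\mu_Y(S)$ preserves the hypotheses and changes none of $\kappa$, $\widehat\kappa$, $\psi_\kappa$, and $\widehat\psi_\kappa$. We may therefore assume from the outset that $m_Y=0$. Then $we(\theta)=(wy,\,0,\,\psi_\kappa+3\sigma^2wy)\trans$ is square-integrable, and $wB$ is integrable because $w$, $wy$, and $wP_2$ are. \qed

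\subsection{Proof of Proposition~\ref{prop:rct}}

The sites' data are i.i.d.\ by (i) and (iii). Given $S$, the assignment is independent of the potential outcomes. Given $S$ and the assignment, the arms contain disjoint sets of units, so by (ii) they are independent i.i.d.\ samples from the laws of $O(d)$ given $S$. This joint law does not depend on the assignment, so it is also the law given $S$ alone.

Condition on $S$. Sample means are unbiased. The claims on covariances between coordinates of $(x,y)$ follow from those on variances by polarization. Finally, variances, covariances, and centered third moments add over independent arms. It is thus enough to consider one arm, and one scalar i.i.d.\ sample $Z=(Z_1,\ldots,Z_N)\trans$, which we may center. Let $v$ and $k$ be its second and third moments. By independence, for $f,h\in\R^N$,
\[
 \E[(f\trans Z)^2]=v\sum_jf_j^2,\qquad \E[(f\trans Z)^2(h\trans Z)]=k\sum_jf_j^2h_j.
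\]
Applied to the linear forms $\overline Z$ and $R_j=Z_j-\overline Z$, this gives $\E[\overline Z^2]=v/N$, $\E[\overline Z^3]=k/N^2$, and
\[
 \E[R_j^2]=\frac{(N-1)v}N,\qquad
 \E[R_j^2\overline Z]=\frac{(N-1)k}{N^2},\qquad
 \E[R_j^3]=\frac{(N-1)(N-2)k}{N^2}.
\]
So $\sum_jR_j^2/\{N(N-1)\}$ has mean $\Var(\overline Z)$ and has covariance $k/N^2$ with $\overline Z$. Likewise, $\sum_jR_j^3/\{N(N-1)(N-2)\}$ has mean $k/N^2$, which is both that covariance and $\E[\overline Z^3]$. \qed

\subsection{Proof of Theorem~\ref{thm:late}}

Proposition~\ref{prop:rct} gives Assumption~\ref{ass:sampling}, and $\mu_X(S)>0$ gives $m_X>0$ and $m_2>0$. I apply Lemma~\ref{lem:linear} as in the proof of Theorem~\ref{thm:main}. The algebra again holds with $\Eh_w$ in place of $\E_w$, whenever $\widehat J$ is nonsingular.

\paragraph{Point 1.} Take
\[
 e(t)=\begin{pmatrix}P_{XY}-t_1P_{XX}\\P_2-t_1P_{XY}-t_2P_{XX}\end{pmatrix},\qquad
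 J=\begin{pmatrix}m_2&0\\r&m_2\end{pmatrix}.
\]
The last row of $J^{-1}$ is $\lambda=(-l_2,1)/m_2$. The first equation gives $t_1=l_2$, and then $m_2\lambda e(t)=g(l_2)-t_2P_{XX}$. Hence $\theta_2=\tau$ and $\phi_2=\psi_\tau$. By hypothesis, and since $\E[w]=1$, $wB$ is integrable. Moreover,
\[
 m_2\phi=\begin{pmatrix}w(P_{XY}-r)-l_2w(P_{XX}-m_2)\\
 w\{g(l_2)-Q(l_2)\}-\tau w(P_{XX}-m_2)\end{pmatrix}
\]
is square-integrable, and so is $we(\theta)=J\phi$.

\paragraph{Point 2.} Take
\[
 e(t)=\begin{pmatrix}y-t_1x\\P_{XY}-t_1P_{XX}-t_2(x-P_{XX})\\
 P_2-t_1P_{XY}-t_2(y-P_{XY})-t_3x\end{pmatrix},\qquad
 J=\begin{pmatrix}m_X&0&0\\m_2&\delta&0\\r&m_Y-r&m_X\end{pmatrix}.
\]
Since $m_Y=l_1m_X$ and $r=l_1m_2+\gamma\delta$, the last row of $J^{-1}$ is $\lambda=(-\gamma,\,\gamma-l_1,\,1)/m_X$. The first two equations give $t_1=l_1$ and $t_2=\gamma$, and then
\[
 m_X\lambda e(t)=g(l_1)+2\gamma(P_{XY}-l_1P_{XX})-\gamma^2(x-P_{XX})-2\gamma(y-l_1x)-t_3x.
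\]
The weighted mean of the right-hand side is $Q(l_1)+\gamma^2\delta-t_3m_X$. Hence $\theta_3=\underline\tau$ and $\phi_3=\psi_{\underline\tau}$. Finally, $w$ and $wy$ are square-integrable by hypothesis. So are $wx$ (as $|x|\leq1$), $wP_{XX}$, $wP_{XY}$, and $wg(l_2)$, and therefore $wP_2$. Every entry of $wB$ and of $we(\theta)$ is a linear combination of these variables. \qed

\end{document}
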